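# Generalized Ordinal Patterns and the Worst-Case Cost of Keeping Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized ordinal patterns record the ties in a data window instead of breaking them. It is determined how much efficiency this can cost when independence is tested by counting coincident patterns. The data are i.i.d. pairs whose components are classified by the same quantiles, and the local alternatives have a monotone product score, as the Gaussian copula does.

As the pattern length $n$ grows, the smallest Pitman efficiency relative to random tie-breaking, over all classifications, is asymptotic to $1.456\ldots\cdot(\ln 2)^n$. With about $cn$ equally likely classes, keeping ties wins exponentially for $c<c_0\approx0.45$ and loses exponentially for $c>c_0$. For length four, six equally likely classes and Farlie–Gumbel–Morgenstern alternatives, the efficiency is already below $0.61$.

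The constant comes from a lower bound which also holds under serial dependence. For identically distributed time series obeying any fixed rate of absolute regularity, the smallest comparison value is asymptotic to $1.050\ldots$ divided by the $n$th Fubini number.

## 1. Introduction

Schnurr and Fischer [14] have extended ordinal pattern dependence [12, 13] to data with ties, motivated by flood classes at river gauges. Their generalized pattern $\Psi(x^1,\dots,x^n)$ replaces the smallest value in a vector by $1$, the next larger value by $2$, and so on. For instance, $\Psi(7,3,7,9)=(2,1,2,3)$. Dependence between two time series is measured by comparing the probability $p$ of coincident patterns with its value $q$ under independence, called the comparison value.

Three ways of treating ties will be compared:

a) keep them and use $\Psi$ (rule *gen*);

b) break them by adding independent noise (rule *ran*);

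c) break them by the position in the window (rule *pos*).

The last two rules produce $n!$ patterns. The set $T_n$ of generalized patterns is larger, its size being the Fubini number $F_n$:

| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $n!$ | 2 | 6 | 24 | 120 | 720 |
| $F_n$ | 3 | 13 | 75 | 541 | 4683 |

An empirical comparison leads the authors of [14] to describe their rule as more efficient than randomization, and it is recommended for categorical data in [15]. One might hope to turn this into a theorem, since Putter [11] proved statements of this kind for the sign and Wilcoxon tests.

Here, we show that no such theorem holds for Pitman efficiency, and we determine the worst case in the spirit of Hodges and Lehmann [6]. Put
$$\lambda=\ln2,\qquad \kappa=\frac1{\sqrt{\lambda(2-\lambda)}}=1.050\ldots$$
In the model of Section 2.1 (i.i.d. pairs, common class probabilities $\nu$, monotone product score), let $\mathrm{ARE}_n(\nu)$ be the efficiency of *gen* relative to *ran*. We prove that
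$$\inf_\nu \mathrm{ARE}_n(\nu)\sim\kappa\,\frac{n!}{F_n}\sim 2\kappa\,(\ln 2)^{n+1}\qquad(n\to\infty).$$

The reason is that a coincidence of generalized patterns requires the ties to agree, too, which can make coincidences rare. For two series with the same law one has $q\ge1/F_n$, with equality if the patterns are uniformly distributed. Classical patterns of continuous i.i.d. data are uniform. We show that long generalized patterns cannot be, even with the help of short-range dependence: under any fixed rate of absolute regularity, the infimum of $F_nq$ tends to $\kappa$. We also find the corresponding maximal Shannon and Rényi entropies up to $o(1)$.

Patterns with ties were used for entropy estimation in [3, 17]. Weiß and Schnurr [18] study their distribution for discrete-valued series and use them to test for serial dependence. Baringhaus and Grübel [2] compute efficiencies of independence tests based on permutation patterns of length four, assuming continuous marginals. We are not aware of an earlier worst-case comparison of tie rules for ordinal patterns, or of an earlier asymptotic improvement of $q\ge1/F_n$.

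We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of vectors and matrices, and $\mathbb U_n$ for the uniform law on $T_n$. The sample size is $N$. Efficiencies refer to $N\to\infty$ with $n$ fixed, and limits in $n$ are taken afterwards.

Section 2 introduces the model and links efficiency to the comparison value. The two main theorems are proved in Section 3. Section 4 treats the choice of the number of classes, the weighted scores of [14], and patterns of length four. Section 5 concludes.

## 2. Methodology

We first describe the alternatives and the test statistics. Afterwards, we collect some facts on uniformly distributed patterns.

### 2.1 Classified Data and Local Alternatives

Let $(U_k,V_k)_{k\ge1}$ be i.i.d. with copula density $g_\theta$, where $g_0=1$ and
$$\frac{g_\theta(u,v)-1}{\theta}\to h(u)h(v)\quad\text{in }L^1\text{ as }\theta\downarrow0 .$$
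The function $h:(0,1)\to\mathbb R$ is fixed, continuous and nondecreasing, with $\int h=0$ and $\int h^2=1$. For the Gaussian copula, $h$ is the normal quantile function. For the Farlie–Gumbel–Morgenstern (FGM) copula, $h(u)=\sqrt{12}\,(u-\frac12)$ after rescaling $\theta$.

A *classification* is a probability vector $\nu=(\nu_1,\dots,\nu_m)$ with $m\ge2$ positive entries. It divides $(0,1]$ into consecutive intervals of these lengths. We observe the indices $X_k$ and $Y_k$ of the intervals containing $U_k$ and $V_k$. Thus both series are classified by the same non-exceedance probabilities, as the floods in [14] are. Under *ran*, an independent uniform variable on $(0,1)$ is added once to each observation.

Let $\bar h$ be the step function obtained by averaging $h$ over each class, and put $\gamma=\mathbb E|\bar h(U_1)-\bar h(U_2)|$. Since $\int_0^uh<0$ for $0<u<1$, Jensen's inequality gives $0<\int|\bar h|\le\gamma\le2$.

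### 2.2 The Estimators and Their Efficacy

Fix a tie rule and $n\ge2$. Let $R_k$ and $R_k'$ be the patterns of $X$ and $Y$ in the window $k,\dots,k+n-1$. Both have the same law $P$, which does not depend on $\theta$, and $q=\|P\|^2$. For a symmetric score matrix $s$ and $N'=N-n+1$, put
$$\hat D_N=\frac1{N'}\sum_{k\le N'}s(R_k,R_k')-\frac1{N'^2}\sum_{k,l\le N'}s(R_k,R_l').$$
Independence is rejected for large values of $\hat D_N$. Outside Section 4.2 we use the identity matrix, for which $\hat D_N$ is the difference $\hat p_N-\hat q_N$ of the estimators in [14]. For $1\le i\le n$ and $0\le j<n$, define
$$a_i(\mathbf t)=\mathbb E\big[h(U_i)1_{\{R_1=\mathbf t\}}\big],\qquad M_j(\mathbf t,\mathbf u)=\mathbb P(R_1=\mathbf t,R_{1+j}=\mathbf u),\qquad\Gamma_j=M_j-PP^{T}.$$

**Proposition 2.1.** *Let $s$ be symmetric and $\delta\ge0$. Under $\theta=\delta/\sqrt N$ we have $\sqrt N\hat D_N\to\mathcal N(\delta\mu,\sigma^2)$, where*
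$$\mu=\sum_{i=1}^n\langle a_i,sa_i\rangle,\qquad\sigma^2=\sum_{|j|<n}\langle\Gamma_{|j|},s\Gamma_{|j|}s\rangle .$$

*Proof.* Let $A_k$ and $A_k'$ be the centered indicator vectors of $R_k$ and $R_k'$, with sample means $\bar A$ and $\bar A'$. Then
$$\hat D_N=\frac1{N'}\sum_k\langle A_k,sA_k'\rangle-\langle\bar A,s\bar A'\rangle,$$
and the last term is $O_{\mathbb P}(1/N)$. The summands are bounded, stationary and $(n-1)$-dependent. Their mean is $\theta\mu+o(\theta)$, because $\prod_{i\le n} g_\theta(u_i,v_i)=1+\theta\sum_{i\le n}h(u_i)h(v_i)+o(\theta)$ in $L^1$. Their autocovariance at lag $j$ converges to its value at $\theta=0$, which is $\langle\Gamma_j,s\Gamma_js\rangle$. The central limit theorem for bounded finitely dependent arrays [10] completes the proof. ∎

**Definition 2.2.** The *efficacy* is $e=\mu^2/\sigma^2$, and $\mathrm{ARE}_n(\nu)=e^{\rm gen}/e^{\rm ran}$.

Hence, to reach the same local power, the test which keeps ties needs $1/\mathrm{ARE}_n(\nu)$ times as many observations. From now on, probabilities in this model are computed at $\theta=0$.

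**Proposition 2.3.** *For the identity score, each tie rule and each classification,*
$$\frac{\gamma^2q}{8n^2}\le\mu\le2n^2\gamma^2q,\qquad q(1-\sqrt q)^2\le\sigma^2\le2nq .$$
*In particular, with $q=q^{\rm gen}$,*
$$\frac{n!\,q}{6000\,n^9}\le\mathrm{ARE}_n(\nu)\le\frac{512\,n^9\,n!\,q}{(1-\sqrt q)^2}.\tag{1}$$

*Proof.* We may replace $h$ by $\bar h$ in $a_i$. Note that a pattern of length less than $n$ has at most $2n$ extensions to one further position.

Let $R^{(i)}$ be $R_1$ with position $i$ deleted. It is independent of $U_i$. So the sum of $|a_i(\mathbf u)|$ over the extensions $\mathbf u$ of $\mathbf t$ is at most $\gamma\,\mathbb P(R^{(i)}=\mathbf t)$. Therefore,
$$\|a_i\|^2\le\gamma^2\sum_{\mathbf t}\mathbb P(R^{(i)}=\mathbf t)^2\le2n\gamma^2q .$$

Next, let $R''$ be $R_1$ with positions 1 and 2 deleted, and let $\chi(\mathbf u)\in\{-1,0,1\}$ be the order relation between these two positions in $\mathbf u$. Under each rule,
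$$\big(\bar h(U_1)-\bar h(U_2)\big)\chi(R_1)=|\bar h(U_1)-\bar h(U_2)|,$$
and this variable is independent of $R''$. Hence $\gamma\,\mathbb P(R''=\mathbf t)=\sum_{\mathbf u}\chi(\mathbf u)(a_1(\mathbf u)-a_2(\mathbf u))$, where the sum runs over at most $4n^2$ extensions. Squaring, applying Cauchy–Schwarz and summing over $\mathbf t$ gives $\gamma^2q\le8n^2\mu$.

Finally, $\|\Gamma_0\|^2=q-2\sum P(\mathbf t)^3+q^2$ and $q^2\le\sum P(\mathbf t)^3\le q^{3/2}$. Being an autocovariance, $\|\Gamma_j\|^2$ is at most $\|\Gamma_0\|^2$. This yields the bounds on $\sigma^2$. Formula (1) follows because $q^{\rm ran}=1/n!\le1/2$. ∎

### 2.3 Uniformly Distributed Patterns

We will use
$$F_n\le n!\,\lambda^{-n},\qquad F_n\sim\frac{n!}{2\lambda^{n+1}}.\tag{2}$$
The inequality follows by induction from $F_0=1$ and $F_n=\sum_{k\ge1}\binom nkF_{n-k}$. The asymptotic formula is classical [5].

For i.i.d. variables uniform on $\{1,\dots,m\}$, a pattern with $b$ distinct values has probability $\binom mbm^{-n}$. Now draw the number of classes at random, with
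$$\mathbb P(m^*=m)=m^n2^{-m-1}/F_n.\tag{3}$$
Since $\sum_m\binom mb2^{-m-1}=1$ for every $b$, these weights sum to one and the resulting pattern has law $\mathbb U_n$. This representation is known from the generation of random weak orders [9] and is analogous to Stam's construction for set partitions [16].

By (2), the weights (3) equal $1+o(1)$ times the gamma density with shape $n+1$ and rate $\lambda$, uniformly in $m$. With $m_0=n/\lambda$, it follows that
$$(m^*-m_0)/\sqrt{m_0}\to\mathcal N(0,1/\lambda),$$
and that $\mathbb P(|m^*-m_0|>\varepsilon n)$ is exponentially small for each $\varepsilon>0$.

## 3. Limit Theorems

We now let the pattern length grow. First, the smallest comparison value is determined under short-range dependence. The result is then used to find the smallest efficiency in the model of Section 2.1.

### 3.1 The Comparison Value in an SRD Regime

Fix a nonnegative sequence $\beta(\ell)\to0$. Let $\mathcal C(\beta)$ be the class of real-valued processes, stationary or not, whose absolute regularity coefficients satisfy
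$$\sup_k\beta(\mathcal F_1^k,\mathcal F_{k+\ell}^\infty)\le\beta(\ell)\qquad(\ell\ge1).$$
For such a process, the joint law of $L$ blocks separated by gaps of length at least $\ell$ is within $(L-1)\beta(\ell)$ of the product of their laws, in total variation.

For $\alpha>1$, let $D_\alpha(Q\|\Lambda)=\frac1{\alpha-1}\ln\int(dQ/d\Lambda)^\alpha d\Lambda$ be the Rényi divergence, and let $D_1$ be the relative entropy. Both are infinite unless $Q\ll\Lambda$. These divergences are nondecreasing in $\alpha$, do not increase under measurable maps, and are jointly lower semicontinuous under weak convergence [4]. Note that $D_2(P\|\mathbb U_n)=\ln(F_nq)$. Put $\Delta_\alpha=D_\alpha(\mathcal N(0,\lambda)\|\mathcal N(0,1))$, that is,
$$\Delta_1=\frac{\lambda-1-\ln\lambda}2,\qquad\Delta_\alpha=-\frac{\ln\lambda}2-\frac{\ln(\alpha-(\alpha-1)\lambda)}{2(\alpha-1)}\quad(\alpha>1).$$

The idea is that the randomness of $m^*$ acts on all parts of the window at once, and a mixing process cannot imitate this. To isolate the effect, fix $L\ge2$. Choose $L$ blocks in $\{1,\dots,n\}$, each of length $\lfloor n/L-\sqrt n\rfloor$, separated by gaps of length at least $\lfloor\sqrt n\rfloor$. For $K\subseteq\{1,\dots,L\}$, let $B(K)$ be the number of distinct values in the blocks indexed by $K$. With $\rho=2^{-1/L}$, define for $I\subseteq\{1,\dots,L\}$ with $|I|\ge2$
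$$\xi_I=\frac{m_0(1-\rho)^{|I|}-\sum_{K\subseteq I}(-\rho)^{|I|-|K|}B(K)}{\sqrt{m_0}\,(\rho(1-\rho))^{|I|/2}},\qquad v_I=(2^{1/L}-1)^{|I|/2}.$$
The statistic $\xi_I$ is a function of the pattern, and it depends only on the blocks indexed by $I$.

**Lemma 3.1.** *For fixed $L$, the law of $\xi=(\xi_I)$ under $\mathbb U_n$ converges to $\Lambda_L=\mathcal N(0,\mathrm{Id}+\lambda^{-1}vv^T)$.*

*Proof.* We use (3) and condition on $m^*=m$, where $(m-m_0)/\sqrt{m_0}\to\zeta\in\mathbb R$. Let $E_i$ be the set of classes missed by block $i$. Since $|\bigcap_{i\in K}E_i|=m-B(K)$, the numerator of $\xi_I$ equals
$$\sum_{a=1}^m\prod_{i\in I}\big(1_{E_i}(a)-\rho\big)-(m-m_0)(1-\rho)^{|I|}.\tag{4}$$
The sets $E_i$ are independent, and each is uniform given its size. That size has mean $\rho m+O(\sqrt n)$ and, by the Efron–Stein inequality, variance $O(n)$. The same is true of sets $E_i'$ which contain each class independently with probability $\rho$. Couple $E_i$ and $E_i'$ as initial segments of one uniform random ordering of the classes, independently for different $i$.

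Consider the three arrays $y_a=1_{E_i}(a)-\rho$, $y_a=1_{E_i'}(a)-\rho$ and $y_a=1_{E_i}(a)-1_{E_i'}(a)$. Each is exchangeable and bounded by one, with $\mathbb E(\sum_ay_a)^2=O(n)$. Hence $\mathbb Ey_1y_2=O(1/n)$. The third array also satisfies $\mathbb Ey_1^2=O(n^{-1/2})$.

Replace the $E_i$ by the $E_i'$ one at a time. By independence of the blocks, each replacement changes the sum in (4) by a variable with second moment at most
$$m\,O(n^{-1/2})+m^2O(n^{-|I|})=o(n).$$
After all replacements we have a sum of $m$ i.i.d. vectors. Their coordinates are centered and uncorrelated, with variances $(\rho(1-\rho))^{|I|}$. Thus the conditional law of $\xi$ tends to $\mathcal N(-\zeta v,\mathrm{Id})$. Averaging over $\zeta\sim\mathcal N(0,1/\lambda)$ proves the claim. ∎

The next lemma is a finite-dimensional relative of the fact that factorizable vectors in Fock space are exponential vectors [1].

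**Lemma 3.2.** *For each $L$, let $Q_L$ be a law of $(\xi_I)$ under which $\xi_{I_1},\dots,\xi_{I_k}$ are independent whenever $I_1,\dots,I_k$ are pairwise disjoint. Then, for $1\le\alpha<\infty$,*
$$\liminf_{L\to\infty}D_\alpha(Q_L\|\Lambda_L)\ge\Delta_\alpha .$$

*Proof.* We may assume that the limit inferior is finite and pass to a subsequence attaining it. Put $x=2^{1/L}-1$, $\omega=v/\|v\|$ and $Z=\langle\omega,\xi\rangle$. Then $\|v\|^2=1-Lx\uparrow1-\lambda$, so the variance of $Z$ under $\Lambda_L$ increases to $1/\lambda<2$. Moreover, $\sum_{I\ni i}v_I^2\le2x$ for each $i$, whence
$$\varepsilon_L:=\sum_{I\cap J\ne\emptyset}\omega_I^2\omega_J^2\le\frac{4Lx^2}{\|v\|^4}\to0 .$$

Let $\mathcal G$ be the standard Gaussian law. We claim that polynomials $f$ of degree at most $k$ satisfy
$$\mathbb E_{Q_L}|f|\le C_k\|f\|_{L^2(\mathcal G)}\tag{5}$$
with $C_k$ independent of $L$. Here $k$ is arbitrary if $\alpha>1$, and $k\le2$ if $\alpha=1$.

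Indeed, $d\Lambda_L/d\mathcal G$ is bounded in $L^2(\mathcal G)$ because $1/\lambda<2$. Gaussian hypercontractivity states that $\|f\|_{L^r(\mathcal G)}\le(r-1)^{k/2}\|f\|_{L^2(\mathcal G)}$ for $r\ge2$ [7, Chapter 5]. For $\alpha>1$, two applications of Hölder's inequality now give (5). For $\alpha=1$, normalize $\|f\|_{L^2(\mathcal G)}=1$. Since $k\le2$, the same two facts bound $\mathbb E_{\Lambda_L}e^{\tau|f|}$ for a small absolute constant $\tau>0$. Then (5) follows from the entropy inequality $\tau\,\mathbb E_{Q_L}|f|\le D_1(Q_L\|\Lambda_L)+\ln\mathbb E_{\Lambda_L}e^{\tau|f|}$.

By (5) with $k=1$, the mean vector $\bar\xi=\mathbb E_{Q_L}\xi$ has bounded norm. Along a further subsequence, $\langle\omega,\bar\xi\rangle\to\eta$. Define
$$W_k=\sum_{I_1,\dots,I_k\text{ pairwise disjoint}}\ \prod_{j=1}^k\omega_{I_j}\xi_{I_j}.$$
The monic Hermite polynomial $H_k(Z)$ is the corresponding sum of Wick products over all $k$-tuples. For distinct indices, Wick products are ordinary products. The isometry for symmetric kernels in the $k$th Gaussian chaos [7, Chapters 3 and 4] therefore gives
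$$\|H_k(Z)-W_k\|_{L^2(\mathcal G)}^2=k!\sum_{\text{not pairwise disjoint}}\ \prod_j\omega_{I_j}^2\le k!\binom k2\varepsilon_L .$$
On the other hand, the independence assumption and Cauchy–Schwarz yield
$$\big|\mathbb E_{Q_L}W_k-\langle\omega,\bar\xi\rangle^k\big|\le\Big(\tbinom k2\varepsilon_L\Big)^{1/2}\|\bar\xi\|^k .$$
Hence $\mathbb E_{Q_L}H_k(Z)\to\eta^k$ for every $k$ covered by (5).

If $\alpha>1$, the method of moments shows that $Z\to\mathcal N(\eta,1)$ under $Q_L$. The limit of the divergences is thus at least
$$D_\alpha\big(\mathcal N(\eta,1)\,\|\,\mathcal N(0,1/\lambda)\big)=\Delta_\alpha+\frac{\alpha\eta^2}{2(\alpha/\lambda+1-\alpha)}\ge\Delta_\alpha .$$
If $\alpha=1$, we obtain $\operatorname{Var}_{Q_L}Z\to1$. Among laws with a given variance, the relative entropy with respect to a centered normal law is smallest for the centered normal law with that variance. This gives the bound $\Delta_1$. ∎

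**Theorem 3.3.** *Let $\beta(\ell)\to0$, and let $P$ denote the law of $\Psi(X_1,\dots,X_n)$. For $1\le\alpha<\infty$,*
$$\lim_{n\to\infty}\ \inf_{X\in\mathcal C(\beta)}D_\alpha(P\|\mathbb U_n)=\Delta_\alpha .$$
*In particular, the smallest comparison value of two series with a common law in $\mathcal C(\beta)$ is $(\kappa+o(1))/F_n$. The largest Shannon entropy of the pattern is $\ln F_n-\Delta_1+o(1)$. These values are attained asymptotically by i.i.d. variables with $\lceil n/\lambda\rceil$ equally likely classes.*

*Proof.* For the lower bound, take processes in $\mathcal C(\beta)$, depending on $n$, whose divergences tend to some $D<\infty$ along a subsequence. Fix $L$. For $A\subseteq T_n$ we have
$$P(A)\ln\frac1{\mathbb U_n(A)}\le D_1(P\|\mathbb U_n)+\ln2 .$$
So Lemma 3.1 implies that the laws of $\xi$ under $P$ are tight. Let $Q_L$ be a limit point. Then $D_\alpha(Q_L\|\Lambda_L)\le D$. Since $(L-1)\beta(\lfloor\sqrt n\rfloor)\to0$, the law $Q_L$ has the independence property of Lemma 3.2. Letting $L\to\infty$ gives $D\ge\Delta_\alpha$.

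For the upper bound, take i.i.d. uniform variables on $m=\lceil n/\lambda\rceil$ classes. By (2) and Stirling's formula, $\mathbb P(m^*=m)\sim\lambda/\sqrt{2\pi n}$. If $\mathbf t$ has $b$ distinct values, the local limit theorem for the binomial law gives, uniformly in $\mathbf t$,
$$F_nP(\mathbf t)=\frac{\binom mb2^{-m-1}}{\mathbb P(m^*=m)}=\lambda^{-1/2}\exp\Big(-\frac{(2b-m)^2}{2m}\Big)+o(1).\tag{6}$$
Under $P$, the number $b$ of occupied classes is asymptotically normal, with mean $m/2+O(1)$ and variance asymptotic to $me^{-\lambda}(1-(1+\lambda)e^{-\lambda})=m(1-\lambda)/4$ [8, Chapter I]. Thus the bounded variable $F_nP(\mathbf t)$ converges in law to $\lambda^{-1/2}e^{-W^2/2}$, where $W\sim\mathcal N(0,1-\lambda)$.

For $\alpha>1$, its moment of order $\alpha-1$ tends to $e^{(\alpha-1)\Delta_\alpha}$. For $\alpha=1$, Fatou's lemma gives $\limsup\mathbb E\ln(F_nP(\mathbf t))\le\Delta_1$. ∎

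**Remark 3.4.** The rate $\beta$ may be arbitrarily slow, but it cannot be allowed to depend freely on $n$. Concatenating independent windows generated by (3) gives a process whose coefficients vanish from lag $n$ on and whose first pattern is exactly uniform.

### 3.2 The Worst-Case Efficiency in an i.i.d. Setting

We return to the model of Section 2.1. Quantities without a superscript refer to the rule *gen*. Together, (1) and Theorem 3.3 determine the smallest efficiency up to a power of $n$. To find the constant, we study the classifications which come close to the worst case.

Call a sequence of classifications $\nu=\nu^{(n)}$ *critical* if $F_nq=e^{o(n)}$.

**Lemma 3.5.** *A critical sequence satisfies, for every $\eta>0$,*
$$\sum_{a:\,|n\nu_a-\lambda|>\eta}\nu_a\to0,\qquad n\sum_{a:\,n\nu_a>1}\nu_a^2\to0.\tag{7}$$
*In particular, $\max_a\nu_a\to0$.*

*Proof.* Let $j=\lfloor(n-1)/2\rfloor$ and $k\in\{j+1,2j+1\}$. Let $O_k$ count the values which occur exactly once among the first $k$ observations. Changing one observation changes $O_k$ by at most 2, and $\mathbb E(O_k/k\mid m^*)=(1-1/m^*)^{k-1}$ in the representation (3). By the bounded differences inequality, the event $A=\{|O_k/k-2^{-k/n}|>\varepsilon\}$ has exponentially small probability under $\mathbb U_n$. Cauchy–Schwarz gives
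$$P(A)\le\big(F_nq\,\mathbb U_n(A)\big)^{1/2}\to0 .$$
Under $P$ we have $\mathbb EO_k/k=\mathbb E(1-\nu_{X_1})^{k-1}$. So the first two moments of $(1-\nu_{X_1})^j$ tend to $2^{-1/2}$ and $1/2$. Its variance tends to zero, and hence $n\nu_{X_1}\to\lambda$ in probability. This is the first claim.

Call a class large if $n\nu_a>1$. By the first claim, the large classes have total mass $o(1)$, so their number $d$ is $o(n)$. Let $S$ be the sum of their squared masses. They separate the other classes into $d+1$ possibly empty runs, with masses $y_0,\dots,y_d$.

The two patterns certainly coincide in the following situation. At $r$ positions, $X_i$ and $Y_i$ equal the same large class. The remaining positions form groups of sizes $k_0,\dots,k_d$. In group $l$, both series take values in run $l$ and have the same pattern. By (2), the condition on group $l$ has probability at least $y_l^{2k_l}/F_{k_l}\ge y_l^{2k_l}\lambda^{k_l}/k_l!$. Summing over the disjoint possibilities and using Cauchy–Schwarz, we get
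$$q\ge\binom nrS^r(n-r)!\,\lambda^{n-r}\sum_{k_0+\dots+k_d=n-r}\ \prod_l\Big(\frac{y_l^{k_l}}{k_l!}\Big)^2\ge\binom nr\frac{S^r\lambda^{n}\big(\sum_ly_l\big)^{2n}}{(n-r)!\binom{n+d}d}.$$
Since $\sum_ly_l\to1$ and $d=o(n)$, it follows that
$$F_nq\ge e^{-o(n)}\big((n-r)^2S/r\big)^r .$$
Suppose that $nS\ge\delta$ infinitely often, where $0<\delta\le1$. Then $r=\lfloor\delta n/8\rfloor$ gives $F_nq\ge2^re^{-o(n)}$, contrary to criticality. ∎

Upper bounds will be expressed through
$$\varphi(x)=\ln(1+y),\qquad\text{where } y=\sqrt{e^{x^2}-1},\quad x>0 .$$
From $y\le xe^{x^2/2}$ and by differentiation, respectively,
$$\varphi(x)\le x+\frac{x^2}2,\qquad x\varphi'(x)=\frac{(1+y^2)\ln(1+y^2)}{y(1+y)}.\tag{8}$$
At $x=\sqrt\lambda$ we have $y=1$ and $\varphi(x)=x\varphi'(x)=\lambda$.

**Lemma 3.6.** *For positive numbers $z$, $x_1,\dots,x_m$, $x_1',\dots,x_m'$ and for $k\ge1$,*
$$\frac{z^k}{k!}\sum_{\substack{\mathbf a,\mathbf b\in\{1,\dots,m\}^k\\ \Psi(\mathbf a)=\Psi(\mathbf b)}}\ \prod_{i=1}^kx_{a_i}x'_{b_i}\le\exp\Big(\sum_a\varphi(\sqrt z\,x_a)+\sum_b\varphi(\sqrt z\,x_b')\Big).$$

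*Proof.* The patterns agree exactly when the distinct pairs $(a_i,b_i)$ form a chain which is strictly increasing in both coordinates. Summing the left side over $k\ge0$ thus gives
$$\sum_{\text{chains}}\ \prod_{(a,b)\text{ in the chain}}\big(e^{zx_ax_b'}-1\big).$$
Cauchy–Schwarz for the exponential series gives $e^{uv}-1\le\sqrt{e^{u^2}-1}\sqrt{e^{v^2}-1}$. A chain is determined by its two projections. Summing over all pairs of subsets of $\{1,\dots,m\}$ yields the right side. ∎

**Lemma 3.7.** *A critical sequence satisfies $\mu\ge(1-o(1))nq$ and $\sigma^2\sim q$. Moreover, for every $f\in C[0,1]$,*
$$\mathcal Q_n(f):=\frac1q\sum_{\mathbf t}\big(\mathbb E[f(U_1)1_{\{R_1=\mathbf t\}}]\big)^2\to\int f^2 .$$

*Proof.* Let $C_k$ be the event that the patterns of the first $k$ observations coincide, so that $\mathbb P(C_n)=q$. Let $G_k(\varepsilon)$ be the event that the empirical distribution functions of $U_1,\dots,U_k$ and of $V_1,\dots,V_k$ are uniformly within $\varepsilon$ of the identity. We first show that
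$$\mathbb P\big(C_k\setminus G_k(\varepsilon)\big)=o(q)\qquad\text{for }k\in\{n-1,n\}.\tag{9}$$

Put $z=n^2/\lambda$ and $\phi(\tau)=\varphi(e^\tau\sqrt\lambda)/\lambda$. Then $\phi(0)=\phi'(0)=1$, so $\phi(\tau)\le1+\tau+K\tau^2$ for $|\tau|\le1$ and some constant $K$. By (7) and (8), the classes with $|n\nu_a-\lambda|>\eta$ contribute only $o(n)$ to $\sum_a\varphi(e^\tau\sqrt z\,\nu_a)$. As $\eta$ is arbitrary, we have, for fixed $\tau$ and uniformly over sets $A$ of classes,
$$\sum_{a\in A}\varphi(e^\tau\sqrt z\,\nu_a)=n\nu(A)\phi(\tau)+o(n).$$
Let $N_A=\#\{i\le k:X_i\in A\}$. Apply Lemma 3.6 with $x_a=\nu_ae^{\tau1_A(a)}$ and $x_a'=\nu_a$. Since $k!\,z^{-k}e^{2n}=e^{o(n)}/F_n$ and $1/F_n\le q$, we obtain
$$\mathbb E\big[1_{C_k}e^{\tau(N_A-n\nu(A))}\big]\le q\,e^{K\tau^2n+o(n)} .$$
Markov's inequality, with small $\tau$ of either sign, gives $\mathbb P(C_k,\,|N_A-n\nu(A)|>\varepsilon n/4)=o(q)$. Because $\max_a\nu_a\to0$, a bounded number of initial segments $A$ controls the empirical distribution function. The same argument applies to $Y$, and (9) follows.

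Next we consider
$$\mu=\mathbb E\Big[1_{C_n}\sum_{i=1}^nh(U_i)h(V_i)\Big].$$
For large $n$, the event $C_n\setminus G_n(\varepsilon)$ is contained in $C_{n-1}\setminus G_{n-1}(\varepsilon/2)$, which is independent of $(U_n,V_n)$. By symmetry and (9), it contributes $o(nq)$ to $\mu$.

On $C_n\cap G_n(\varepsilon)$, the number of $l\le n$ with $X_l\le X_i$ equals the number with $Y_l\le Y_i$. Hence $|U_i-V_i|\le2\varepsilon+\max_a\nu_a\le3\varepsilon$ for all $i\le n$. Take $\delta>0$ so small that $h<0$ on $(0,2\delta]$ and $h>0$ on $[1-2\delta,1)$, and let $\varepsilon<\delta/6$. The terms with $U_i\notin[\delta,1-\delta]$ are then nonnegative. By uniform continuity, the sum of the other terms divided by $n$ equals $\int_\delta^{1-\delta}h^2$, up to an error which vanishes with $\varepsilon$. Letting first $\varepsilon$ and then $\delta$ tend to zero gives $\liminf\mu/(nq)\ge1$.

We also have $nq\,\mathcal Q_n(f)=\mathbb E[1_{C_n}\sum_if(U_i)f(V_i)]$. For $f\in C[0,1]$ no truncation is needed, and the same argument gives $\mathcal Q_n(f)\to\int f^2$.

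It remains to bound the variance. For $1\le j<n$,
$$\|\Gamma_j\|^2\le\|M_j\|^2+q^2,\qquad\|M_j\|^2=\mathbb P(R_1=R_1',\,R_{1+j}=R_{1+j}').$$
Grouping the $j$ new observations into pairs shows that $\|M_j\|^2\le q\,\mathbb P(C_2)^{\lfloor j/2\rfloor}$, and $\mathbb P(C_2)\to1/2$.

Now fix $j$, and condition on the first $n$ pairs and on $V_{n+1}$. A coincidence in the second window forces $U_{n+1}$ into a prescribed set. This set is either a single class or an interval containing none of $U_{j+1},\dots,U_n$. On $G_n(\varepsilon)$, its length is at most $3\varepsilon$ for large $n$. With (9), we get $\|M_j\|^2=o(q)$.

Dominated convergence and $nq\to0$ give $\sum_{j=1}^{n-1}\|\Gamma_j\|^2=o(q)$. Since $\|\Gamma_0\|^2\sim q$, the proof is complete. ∎

**Theorem 3.8.** *In the model of Section 2.1, as $n\to\infty$,*
$$\inf_\nu\mathrm{ARE}_n(\nu)\sim\kappa\,\frac{n!}{F_n}\sim2\sqrt{\frac{\ln2}{2-\ln2}}\;(\ln2)^n .$$
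*The infimum is attained asymptotically by $\lceil n/\ln 2\rceil$ equally likely classes.*

*Proof.* We begin with the randomized test. The noisy observations are a strictly increasing function of i.i.d. uniform variables $U_k^*$, where $U_k^*$ lies in the class of $U_k$. Ranks and order statistics are independent, so
$$\mu^{\rm ran}=\frac n{n!}\,\mathcal Q_n^*(\bar h),\qquad\text{where }\ \mathcal Q_n^*(f)=\frac1n\sum_{r=1}^n\big(\mathbb Ef(U^*_{(r)})\big)^2\le\int f^2.\tag{10}$$
With the lower variance bound in Proposition 2.3, this gives, uniformly in $\nu$,
$$e^{\rm ran}\le(1+o(1))\,n^2/n!.\tag{11}$$

Consider $\lceil n/\lambda\rceil$ equally likely classes. By Theorem 3.3 we have $q\sim\kappa/F_n$, so the sequence is critical. Cauchy–Schwarz and (6) show that, for large $n$,
$$\mathcal Q_n(f)\le q^{-1}\max_{\mathbf t}P(\mathbf t)\int f^2\le2\int f^2 .$$
Thus $\sqrt{\mathcal Q_n}$ and $\sqrt{\mathcal Q_n^*}$ are uniformly bounded seminorms on $L^2(0,1)$. On $C[0,1]$ both converge to the $L^2$ norm, the first by Lemma 3.7 and the second by concentration of the order statistics. Hence they do so on all of $L^2(0,1)$. As $\bar h\to h$ in $L^2$, we obtain $\mu\sim nq$ and $\mu^{\rm ran}\sim n/n!$.

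The variance argument of Lemma 3.7 also applies to the randomized data, with $U_k^*$ and its counterpart $V_k^*$ in place of $U_k$ and $V_k$. There (9) is immediate, since $C_k$ and $G_k(\varepsilon)$ are independent. So $(\sigma^{\rm ran})^2\sim1/n!$. Altogether, $e^{\rm gen}\sim n^2q$ and $e^{\rm ran}\sim n^2/n!$, and
$$\mathrm{ARE}_n\sim n!\,q\sim\kappa\,n!/F_n .$$

For the lower bound, choose $\nu^{(n)}$ whose efficiency is at most $1+1/n$ times the infimum, which is positive by (1). The upper bound just proved and (1) imply $F_nq=O(n^9)$. So this sequence is critical. Lemma 3.7, (11) and Theorem 3.3 now give
$$\mathrm{ARE}_n(\nu^{(n)})\ge(1-o(1))\,n!\,q\ge(1-o(1))\,\kappa\,n!/F_n .$$
The second asymptotic formula follows from (2). ∎

## 4. Application: Choosing a Tie Rule

We stay in the model of Section 2.1 and ask when the loss occurs, whether weighting removes it, and whether it is visible for short patterns.

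### 4.1 The Number of Classes

**Theorem 4.1.** *Consider $m$ equally likely classes, where $m/n\to c\in(0,\infty)$. Then*
$$\frac1n\ln\mathrm{ARE}_n\to\psi(c):=2\min_{x>0}\big(c\varphi(x)-1-\ln(cx)\big).$$
*The function $\psi$ decreases strictly from $+\infty$ to $\ln\lambda$ on $(0,1/\lambda]$ and increases strictly to $0$ on $[1/\lambda,\infty)$. Hence it has a unique zero $c_0$, and numerically $c_0\approx0.45$.*

*Proof.* The quantity $\ln y$ is a strictly increasing convex function of $\ln x$, because $y^2$ is a power series in $x$ with nonnegative coefficients. So $\varphi$ is strictly convex in $\ln x$. By (8), the minimizer is the unique solution of $cx\varphi'(x)=1$. Fix this $x$ and the corresponding $y$.

By (1), it suffices to show that $n^{-1}\ln(n!\,q)\to\psi(c)$. Lemma 3.6 with $z=m^2x^2$ gives
$$q\le n!\,(mx)^{-2n}e^{2m\varphi(x)}.$$
For a matching lower bound, let $K_1,K_2,\dots$ be independent Poisson variables with parameter $x^2$, conditioned to be positive. Counting only patterns with $b$ distinct values, we get
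$$q\ge n!\,(mx)^{-2n}\binom mb^2y^{2b}\;\mathbb P(K_1+\dots+K_b=n).$$
Take $b=\lfloor n/\mathbb EK_1\rfloor$, where $\mathbb EK_1=x^2(1+y^2)/y^2$. By the local limit theorem, the probability is of order $n^{-1/2}$. By (8), $b/m\to y/(1+y)$, so that $\binom mby^b=e^{m\varphi(x)+o(n)}$. Stirling's formula now proves the convergence.

The function $\vartheta(y)=(1+y)\ln(1+y)/y$ is strictly increasing, and
$$\psi'(c)=2\big(\varphi(x)-x\varphi'(x)\big)=\frac{2y}{1+y}\big(\vartheta(y)-\vartheta(y^2)\big).$$
Here $y$ decreases in $c$ and equals $1$ at $c=1/\lambda$, where $\psi=\ln\lambda$. This gives the monotonicity. The limits follow from $x\sim c^{-1/2}$ as $c\to0$ and $x\sim1/c$ as $c\to\infty$. Evaluating at $y=3.6$ and $y=3.55$ gives $0.449<c_0<0.455$. ∎

### 4.2 Weighted Scores

Schnurr and Fischer also give partial credit to similar patterns. They use scores $s=w\circ d_f$ with the metric
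$$d_f(\mathbf t,\mathbf u)=\min_{k\in\mathbb Z}\sum_i|t^i+k-u^i|$$
and weights $w$ which vanish beyond distance 3. No weight function of sublinear range changes the exponential loss.

**Proposition 4.2.** *Consider $\lceil n/\lambda\rceil$ equally likely classes. Suppose that $0\le w_n\le1$, $w_n(0)=1$, and $w_n$ vanishes beyond an integer $r_n=o(n)$. Then the efficiency of the score $w_n\circ d_f$ is at most $(\ln2)^ne^{o(n)}$, relative to the unweighted test under either of the rules ran and pos.*

*Proof.* A pattern $\mathbf u$ is determined by $\mathbf t$ and the vector $(t^i+k-u^i)_i$, because $\min_iu^i=1$. So the row sums of $s$ are at most $K=2^{r_n}\binom{n+r_n}{r_n}=e^{o(n)}$. Proposition 2.3 gives $\mu\le8Kn^2q$ for the weighted score.

Expanding $\Gamma_j=M_j-PP^T$ yields
$$\langle\Gamma_j,s\Gamma_js\rangle\ge\langle M_j,sM_js\rangle-2\big(K\max_{\mathbf t}P(\mathbf t)\big)^2 .$$
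The first term on the right is nonnegative, and it is at least $q$ for $j=0$. By (6), $\max P=O(q)$. Hence $\sigma^2\ge q/2$ for large $n$, and the efficacy is at most $e^{o(n)}/F_n$.

Both classical rules have comparison value at least $1/n!$. By Proposition 2.3, their efficacies are at least $\gamma^4/(128n^5n!)$. Since $\gamma\ge\int|\bar h|\to\int|h|>0$, the claim follows from (2). ∎

**Remark 4.3.** The loss relative to randomization can be avoided by the usual Rao–Blackwell argument. Let $s(\mathbf t,\mathbf u)$ be the probability that $\mathbf t$ and $\mathbf u$ agree after their ties have been broken independently and uniformly. In the proof of Proposition 2.1, the summands for this score are the conditional expectations, given $X$ and $Y$, of the summands for *ran*. So $\mu$ is the same and $\sigma^2$ is no larger, for every $n$ and $\nu$.

### 4.3 Six Classes and Patterns of Length Four

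The temporal analysis in [14] uses $n=4$ and six classes. As it happens, $\lceil4/\ln2\rceil=6$.

**Proposition 4.4.** *For FGM alternatives and six equally likely classes, $\mathrm{ARE}_4<0.61$.*

*Proof.* The numbers of patterns with $b=1,2,\dots$ distinct values are $1,14,36,24$ for length four and $1,30,150,240,120$ for length five. Weighting them by $\binom6b^2$ gives the comparison values
$$q=22986/6^8,\qquad q_5=125106/6^{10}.$$

Given a pattern $\mathbf t$ with $b$ values, the occupied classes form a uniform $b$-subset. Hence $h(U_i)$ has conditional mean $\sqrt{12}\cdot\frac76\big(\frac{t^i}{b+1}-\frac12\big)$. Its square, averaged over these patterns, is $\frac{49}{36}\cdot\frac{b-1}{b+1}$. Therefore
$$\mu^{\rm gen}=4\cdot\frac{49}{36}\cdot\frac{11490}{6^8}<0.03725 .$$
We have $\|\Gamma_j\|^2\ge\|M_j\|^2-2q\max P+q^2$, where $\max P=20/6^4$. Using $\|M_0\|^2=q$ and $\|M_1\|^2\ge q_5$, and dropping the other lags, we get
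$$(\sigma^{\rm gen})^2\ge q+2q_5-3q\,(40/6^4-q)>0.01711 .$$

For the randomized test, $\gamma=\sqrt{12}\cdot35/108$ and $\sum_{r=1}^4(2r-5)\,\mathbb E\bar h(U^*_{(r)})=6\gamma$. By (10) and Cauchy–Schwarz,
$$\mu^{\rm ran}\ge\frac{(6\gamma)^2}{24\cdot20}>0.09452 .$$
Two windows at lag $j$ share $4-j$ points, which leave $5-j$ gaps. If the windows place $k_l$ and $k_l'$ of their other points in gap $l$, the pair of patterns has probability $\prod_l\binom{k_l+k_l'}{k_l}/(4+j)!$. Thus
$$\|M_j\|^2=\frac{(4-j)!\,j!^2}{(4+j)!^2}\sum_{\sum k_l=\sum k_l'=j}\ \prod_l\binom{k_l+k_l'}{k_l}^2 .$$
For $j=1,2,3$ the sums are $28$, $300$ and $1716$. Since $\|\Gamma_j\|^2=\|M_j\|^2-1/576$,
$$(\sigma^{\rm ran})^2=\frac1{24}+2\Big(\frac7{600}+\frac1{216}+\frac{143}{58800}\Big)-\frac7{576}<0.06698 .$$
Consequently, $\mathrm{ARE}_4<(0.03725/0.09452)^2\cdot0.06698/0.01711<0.61$. ∎

In this example, keeping the ties requires over 60% more observations. The flood classes in [14] are far from equally likely, so the example does not contradict the findings for that data set.

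## 5. Summary and Conclusions

Generalized patterns carry more information than randomized ones, but counting their coincidences does not always exploit it. For i.i.d. pairs with a common classification and a monotone product score, the worst-case efficiency relative to randomization is asymptotic to $1.456\ldots\cdot(\ln2)^n$. With about $cn$ equally likely classes and long patterns, keeping ties is better for $c<c_0\approx0.45$ and worse for $c>c_0$. Metric weights of sublinear range leave the exponential loss in place, whereas averaging over all tie-breakings removes it.

The underlying bound $q\ge(\kappa-o(1))/F_n$ holds for identically distributed series under any fixed rate of absolute regularity, and it is sharp. Our efficiency results, in contrast, assume serial independence. Extending them to dependent observations, and finding the exact worst case for a given small $n$, remain open problems.

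## References

[1] H. Araki, E. J. Woods, Complete Boolean algebras of type I factors, Publ. Res. Inst. Math. Sci. 2 (1966) 157–242.

[2] L. Baringhaus, R. Grübel, Efficiency of pattern-based independence test, arXiv:2605.12296 (2026).

[3] C. Bian, C. Qin, Q. D. Y. Ma, Q. Shen, Modified permutation-entropy analysis of heartbeat dynamics, Phys. Rev. E 85 (2012) 021906.

[4] T. van Erven, P. Harremoës, Rényi divergence and Kullback–Leibler divergence, IEEE Trans. Inform. Theory 60 (2014) 3797–3820.

[5] P. Flajolet, R. Sedgewick, Analytic Combinatorics, Cambridge University Press, 2009.

[6] J. L. Hodges, E. L. Lehmann, The efficiency of some nonparametric competitors of the t-test, Ann. Math. Statist. 27 (1956) 324–335.

[7] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

[8] V. F. Kolchin, B. A. Sevast'yanov, V. P. Chistyakov, Random Allocations, Winston, 1978.

[9] H. Maassen, T. Bezembinder, Generating random weak orders and the probability of a Condorcet winner, Soc. Choice Welf. 19 (2002) 517–532.

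[10] S. Orey, A central limit theorem for m-dependent random variables, Duke Math. J. 25 (1958) 543–546.

[11] J. Putter, The treatment of ties in some nonparametric tests, Ann. Math. Statist. 26 (1955) 368–386.

[12] A. Schnurr, An ordinal pattern approach to detect and to model leverage effects and dependence structures between financial time series, Statist. Papers 55 (2014) 919–931.

[13] A. Schnurr, H. Dehling, Testing for structural breaks via ordinal pattern dependence, J. Amer. Statist. Assoc. 112 (2017) 706–720.

[14] A. Schnurr, S. Fischer, Generalized ordinal patterns allowing for ties and their applications in hydrology, Comput. Statist. Data Anal. 171 (2022) 107472; arXiv:2401.12268.

[15] A. Schnurr, A. Silbernagel, A comparison of different representations of ordinal patterns and their usability in data analysis, arXiv:2402.07478 (2024).

[16] A. J. Stam, Generation of a random partition of a finite set by an urn model, J. Combin. Theory Ser. A 35 (1983) 231–240.

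[17] V. A. Unakafova, K. Keller, Efficiently measuring complexity on the basis of real-world data, Entropy 15 (2013) 4392–4415.

[18] C. H. Weiß, A. Schnurr, Generalized ordinal patterns in discrete-valued time series: nonparametric testing for serial dependence, J. Nonparametr. Stat. 36 (2024) 573–599.
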